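# Fitting every labeling: The example of the negative perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ labeled Gaussian points in $\mathbb R^d$, the negative perceptron looks for a unit vector that gives every point a margin of at least $\kappa<0$. For random labels and $n/d\to\delta$, Montanari, Zhong and Zhou showed that solutions exist up to $\delta\approx\log|\kappa|/\Phi(\kappa)$, and that a linear program finds one up to $\delta=1/\Phi(\kappa)$. We ask how much harder the labels can be if they are chosen after seeing the points.

At $\kappa=0$ the answer is a factor of two, the ratio of Cover's capacity to the VC dimension. We prove that this factor disappears as $\kappa\to-\infty$: all $2^n$ labelings can be fitted up to $\delta=(1+o(1))\log|\kappa|/\Phi(\kappa)$. For every $\delta>1$, the worst labeling has the same maximum margin as a centered Gaussian sample, up to an error $O(2^{-\delta})$. It is strictly worse than a random labeling, by $\delta^{-1+o(1)}$. Finally, the same linear program fits every labeling up to $\delta=1/\Phi(\kappa)-1+o(1)$, and the constant $1$ is sharp.

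## 1 Introduction

### 1.1 Motivation: Are random labels the hardest labels?

A common test of the expressive power of a model is to replace the labels by coin flips and train again [ZBH+21]. If the training error still vanishes, one concludes informally that the model could have fitted anything. But the test examines only a typical labeling. There might be rare labelings, adapted to the features, on which the model or its training algorithm does much worse.

We study this possibility in the negative perceptron. Let $X\in\mathbb R^{n\times d}$ have i.i.d. rows $x_i\sim\mathsf N(0,I_d)$, with $n/d\to\delta$. The maximum margin of a labeling $y\in\{\pm1\}^n$ is
$$\kappa_*(X,y)=\max_{\|\theta\|=1}\min_{i\le n}y_i\langle x_i,\theta\rangle .$$
A *$\kappa$-margin solution* is a unit vector with $y_i\langle x_i,\theta\rangle\ge\kappa$ for all $i$. For $\kappa<0$, finding one is a non-convex problem.

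Montanari, Zhong and Zhou [MZZ24] located two thresholds for random labels:
$$\delta_{\rm s}(\kappa)=(1+o_\kappa(1))\frac{\log|\kappa|}{\Phi(\kappa)},\qquad \delta_{\rm lin}(\kappa)=\frac1{\Phi(\kappa)} .\tag{1}$$
The first formula means that, for each $\varepsilon>0$ and all sufficiently negative $\kappa$, solutions exist with high probability below $(1-\varepsilon)\log|\kappa|/\Phi(\kappa)$, and with vanishing probability above $(1+\varepsilon)\log|\kappa|/\Phi(\kappa)$. The second is the sharp threshold, for every $\kappa<0$, of a linear program with a random objective.

They also showed that labels carrying a linear signal can be fitted at much larger $\delta$. So structure in the labels can help. We ask whether it can hurt, and study the worst-case margin
$$\kappa_{\rm w}(X)=\min_{y\in\{\pm1\}^n}\kappa_*(X,y).$$

- **Q1.** *Existence:* Up to which $\delta$ does every labeling have a solution?
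- **Q2.** *Structure:* Which labelings are the hardest?
- **Q3.** *Cost:* How much margin do they lose relative to random labels?
- **Q4.** *Tractability:* Can one efficient algorithm fit every labeling?

### 1.2 An additional motivation: Capacity versus VC dimension

At $\kappa=0$, Q1 has a classical answer. Most labelings are linearly separable up to $n=2d$ [Cov65], while all of them are separable only up to $n=d$.

There is a reason to expect the factor of two to persist at negative margin. The obvious way to fit all labelings is to require $|\langle x_i,\theta\rangle|\le|\kappa|$ for all $i$, and each such constraint removes twice as much of the sphere as a one-sided constraint. Our results show that this expectation is wrong. For the linear program, what persists is the *difference* $2d-d$: the worst labels cost $d$ samples, out of about $d/\Phi(\kappa)$.

## 2 Main results

### 2.1 Summary of results

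Let $\delta_{\rm s}^{\rm all}(\kappa)$ be the supremum of those $\delta$ for which $\mathbb P(\kappa_{\rm w}(X)\ge\kappa)\to1$. Let $\kappa_{\rm rand}$ be the expected maximum margin under random labels. Let $\kappa_{\rm cen}$ be the same quantity after the vectors $y_ix_i$ have had their sample mean subtracted.

**Q1.** *Existence.* To leading order, the worst labels are no harder than random ones:
$$\delta_{\rm s}^{\rm all}(\kappa)=(1+o_\kappa(1))\frac{\log|\kappa|}{\Phi(\kappa)} .$$

**Q2.** *Structure.* Essentially all that an adversary can do is cancel the mean $n^{-1}\sum_iy_ix_i$. For every $\delta>1$, with high probability,
$$\kappa_{\rm cen}-o_n(1)\le\kappa_{\rm w}(X)\le\kappa_{\rm cen}+O(2^{-\delta}).$$

**Q3.** *Cost.* The difference $\kappa_{\rm rand}-\kappa_{\rm w}(X)$ is bounded away from zero for every $\delta>1$. It equals $\delta^{-1+o(1)}$ for large $\delta$, which is much smaller than the length $\delta^{-1/2}$ of the mean that was cancelled.

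**Q4.** *Tractability.* The linear program of [MZZ24], unchanged, fits every labeling up to
$$\delta_{\rm lin}^{\rm all}(\kappa)=\frac1{\Phi(\kappa)}-1+o_\kappa(1).$$
The lower bound is explicit for all $\kappa<0$. At $\kappa=-1.5$ it is $14.09$, against $\delta_{\rm lin}=14.97$. At $\kappa=-3$ it is $739.9$, against $740.8$.

### 2.2 Connection with random polytope geometry

When it is positive, $-\kappa_*(X,y)$ is the radius of the largest ball centered at the origin inside ${\rm conv}(y_1x_1,\dots,y_nx_n)$. The answer to Q2 says that reflecting any subset of the vertices through the origin increases this radius no more than moving the origin to the mean of the vertices.

There is also a covering interpretation. Each $x_i$ defines two antipodal caps on the sphere, and a labeling picks one cap from each pair. The answer to Q1 says that the best such choice needs asymptotically as many caps to cover the sphere as a random choice.

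## 3 Further related work

The negative perceptron with random labels was studied in [Sto13, FP16, MZZ24]. Algorithms for it and related problems are analyzed in [AS22, MZ24]. Recent preprints give a variational formula for the free energy of the spherical perceptron [OAI26a] and a sharp feasibility threshold at margin $-1$ [OAI26b]. Typical interpolators in signal models are described in [CE26]. These works concern independent samples, whereas Q1 and Q4 involve events of probability $2^{-n}$. At zero margin, the distribution of solution volumes over all labelings was studied by the replica method [WE97]. We know of no earlier study of the worst labeling at negative margin.

Our proofs borrow several ideas.

- Averaging over orthogonal replicas to improve concentration is due to Subag [Sub24]. The closest precedent for our lower bound is the work of Huang and Sellke [HS23], who used this idea to obtain superlinear large deviations for ground states of spherical spin glasses.
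- The passage from superconcentration to chaos to multiple valleys is Chatterjee's [Cha14]. To obtain superconcentration we use the trace method for graph matrices [AMP16].
- The second moment calculation for balanced signs resembles those in [APZ19, TMR20]. The transfer from the planted model follows [AC08].
- The analysis of the linear program combines leave-one-out arguments [EK18], Gaussianity of typical projections [DF84], and a counting identity akin to the sampling lemma [GW01].

Zhang and Li [ZL26] analyze linear programs on matrices whose relative entropy from a Gaussian law is $O(\log n)$, and for which the Gaussian predictions survive. Here the relative entropy is of order $n$, and the threshold changes.

### 3.1 Notations

Throughout, $n/d\to\delta\in(1,\infty)$. We write $\phi,\Phi$ for the density and distribution function of $\gamma\sim\mathsf N(0,1)$, and
$$\psi(t)=\mathbb E(t-\gamma)_+=t\Phi(t)+\phi(t).$$
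Thus $\psi'=\Phi$ and $\psi(t)-\psi(-t)=t$.

The matrix $G\in\mathbb R^{n\times d}$ is standard Gaussian, with rows $g_i$ and row mean $\bar g$. Likewise $Z$ has rows $z_i$ and row mean $\bar z$. The matrix $y\odot X$ has rows $y_ix_i$. We write $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and $\Delta$ for the probability simplex in $\mathbb R^n$.

An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cd}$ for some $c>0$ and all large $d$. The terms $o_\kappa(1)$ and $o_\delta(1)$ vanish as $\kappa\to-\infty$ and $\delta\to\infty$, after $n\to\infty$.

## 4 The case of arbitrary labels

### 4.1 Existence of $\kappa$-margin classifiers

We interpolate between centered and uncentered data by shrinking the mean.

**Definition 1.** For $s\in[0,1]$, let
$$\kappa_n(s)=\mathbb E\max_{\|\theta\|=1}\min_{i\le n}\langle g_i-(1-s)\bar g,\theta\rangle ,$$
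so that $\kappa_{\rm cen}=\kappa_n(0)$ and $\kappa_{\rm rand}=\kappa_n(1)$. Let $I(q)=\frac{1+q}2\log(1+q)+\frac{1-q}2\log(1-q)$. Define $s_\delta$ as the unique solution in $(0,1)$ of
$$\delta\, I\big(\sqrt{1-s^2}\big)=\log(1/s).$$

The function $\kappa_n$ is nondecreasing and $\sqrt{d/n}$-Lipschitz, and $s_\delta=(1+o_\delta(1))2^{-\delta}$; see Appendix A. We never need $\kappa_n$ to converge.

**Theorem 1.** *For every $\delta>1$ and $\eta>0$, with high probability,*
$$\kappa_n(0)-\eta\le\kappa_{\rm w}(X)\le\kappa_n(s_\delta)+\eta .$$
*The two values $\kappa_n(0)$ and $\kappa_n(s_\delta)$ differ by at most $s_\delta\sqrt{d/n}$.*

**Theorem 2.** *As $\kappa\to-\infty$, we have $\delta^{\rm all}_{\rm s}(\kappa)=(1+o_\kappa(1))\log|\kappa|/\Phi(\kappa)$.*

### 4.2 The cost of the worst labeling

**Theorem 3.** *Let $\delta>1$, $s\in[0,1]$ and $p=\Phi(\kappa_{\rm rand})$. Then*
$$\kappa_{\rm rand}-\kappa_n(s)\ge\tfrac12(1-s^2)\,\psi(\kappa_{\rm cen})-o_n(1),\tag{2}$$
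$$\kappa_{\rm rand}-\kappa_{\rm cen}\le\phi(\kappa_{\rm rand})+\sqrt{p/\delta}+p\sqrt{2\log(e/p)}+o_n(1).\tag{3}$$
*Consequently, $\kappa_{\rm rand}-\kappa_{\rm w}(X)\ge c(\delta)>0$ with high probability. With $\ell=\sqrt{2\log\delta}$, we also have, with high probability,*
$$\Big(\frac12-o_\delta(1)\Big)\frac{\log\ell}{\ell\,\delta}\le\kappa_{\rm rand}-\kappa_{\rm w}(X)\le\big(2+o_\delta(1)\big)\frac{\ell\log\ell}{\delta}.\tag{4}$$

### 4.3 A linear programming algorithm

The algorithm of [MZZ24] draws a uniformly random direction $v$ and solves
$$\text{maximize }\langle v,\theta\rangle\quad\text{subject to}\quad y_i\langle x_i,\theta\rangle\ge\kappa\ \ (i\le n),\qquad\|\theta\|\le1.\tag{5}$$
The maximizer is unique for almost every $v$. The algorithm *fails* if the maximizer has norm less than one.

Let $\pi(X,y)$ be the probability of failure over $v$. The labels may thus depend on $X$ in any way, but not on $v$. Define $\delta_{\rm lin}^{\rm all}(\kappa)$ as the supremum of those $\delta$ for which $\max_y\pi(X,y)\to0$ in probability.

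**Definition 2.** For $\kappa<0$, let $\tilde\kappa>\kappa$ be the unique solution of $\mathbb E\min(\gamma,\tilde\kappa)=\kappa$. Equivalently, $\psi(-\tilde\kappa)=|\kappa|$.

**Theorem 4.**

*(a) For every $\kappa<0$ and $\delta<1/\Phi(\tilde\kappa)$, we have $\max_y\pi(X,y)\to0$ in probability.*

*(b) For every $\varepsilon>0$, all sufficiently negative $\kappa$, and every $\delta\ge1/\Phi(\tilde\kappa)+\varepsilon$, we have $\max_y\pi(X,y)\to1$ in probability.*

*In particular, $\delta_{\rm lin}^{\rm all}(\kappa)=1/\Phi(\kappa)-1+o_\kappa(1)$.*

As $\kappa\uparrow0$, the bound in (a) tends to the VC value $1$, while $\delta_{\rm lin}(\kappa)$ tends to Cover's value $2$.

**Remark.** The lower bound in Theorem 1 and part (a) of Theorem 4 remain true if the adversary also selects the $n$ points from a Gaussian pool of size $Cn$, for any constant $C$. Indeed, Propositions A.5 and B.1 below allow a union bound over $e^{O(n)}$ choices, and their regularity hypothesis is inherited from the pool.

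## 5 Proof ideas

### 5.1 Lower bound on $\kappa_{\rm w}$

A union bound over labelings needs failure probability below $2^{-n}$. Concentration of the maximum margin gives $e^{-cd}$, with no reason for $c$ to be large enough. However, the best average margin of $m$ nearly orthogonal vectors concentrates with rate $md$. It is therefore enough to find arbitrarily many nearly orthogonal vectors whose average margin is close to $\kappa_{\rm cen}$.

We obtain them from a general fact (Lemma A.3). Consider a function of a Gaussian matrix that is Lipschitz in operator norm and has the symmetries of the perceptron. Its Hermite coefficients are indexed by graphs. The Lipschitz property makes graphs with a cycle negligible, and centering does the same for graphs with a leaf. No graphs remain, so the function is superconcentrated. It follows that small independent perturbations of the centered data have nearly orthogonal optimizers.

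### 5.2 Upper bound on $\kappa_{\rm w}$

The second moment method produces labelings whose mean is shrunk by the factor $s_\delta$ and which are otherwise typical. To estimate $\kappa_n'(s)$, we compare the margin of one sample before and after it joins the training set.

### 5.3 Characterization of $\delta_{\rm lin}^{\rm all}$

We condition the Gaussian matrix on failure of the algorithm. If failure has probability $e^{-O(n)}$, then one row, given $(1-\varepsilon)n$ others, has bounded relative entropy from a Gaussian. This suffices for a cavity argument over the randomness of $v$, in which each row has an unknown offset. The law of the offsets satisfies two constraints. A scalar inequality shows that constant offsets are the worst case, and these give $1/\Phi(\tilde\kappa)$.

## 6 Conclusion

In the negative perceptron, the random-label test is nearly conclusive, both for the existence of solutions and for the linear program. Up to an exponentially small error in $\delta$, random labels are easier than the worst ones only because their sample mean does not vanish.

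Some questions remain. Theorem 1 does not determine $\kappa_{\rm w}$ exactly at fixed $\delta$, and its upper bound is weak near $\delta=1$. The bounds in (4) differ by a factor of order $\log\delta$; we conjecture that the true cost is $(\frac12+o_\delta(1))\phi(\kappa_{\rm rand})$. It is also open whether gradient descent is as insensitive to the labels as the linear program.

## A $\kappa$-margin classifiers under arbitrary labels: Proofs of Theorems 1, 2 and 3

For $Z\in\mathbb R^{n\times d}$, define
$$H_Z(\theta)=\max_{i\le n}\langle z_i,\theta\rangle=\max_{\lambda\in\Delta}\langle\lambda,Z\theta\rangle,\qquad F(Z)=\min_{\|\theta\|=1}H_Z(\theta).$$
Then $\kappa_*(X,y)=-F(-y\odot X)$. Put $G_s=\Pi G+s\mathbf 1\bar g^\top$ and $f_n(s)=\mathbb EF(G_s)=-\kappa_n(s)$.

We have $H_{G_s}(\theta)=H_{G_0}(\theta)+s\langle\bar g,\theta\rangle$, where $\bar g$ is symmetric and independent of $G_0$. Hence $f_n$ is even, concave and $\sqrt{d/n}$-Lipschitz. In particular it is nonincreasing on $[0,1]$.

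### A.1 Preliminaries

We state three lemmas, whose proofs are deferred to Section A.5. Call $Z$ *regular* if
$$\|Z\|_{\rm op}\le C_0\sqrt d,\qquad\sqrt d\,\|\lambda\|_2\le C_0\big(\|Z^\top\lambda\|_2+\|\lambda\|_1\big)\quad\text{for all }\lambda .\tag{6}$$
Regularity is preserved when rows are permuted, negated or deleted.

**Lemma A.1.** *If $C_0$ is large enough in terms of $\delta$, then w.o.p. $G_s$ is regular for all $s\in[0,1]$.*

From now on, $C_0\ge1$ is any such constant. Let
$$V(b)={\rm Var}\big((\gamma-b)_+\big),\qquad\omega(b)=(1-\delta V(b))_+^{1/2}.$$

**Lemma A.2.** *Fix $b\in\mathbb R$, $\eta>0$ and a unit vector $v$. The following hold w.o.p.*

*(a) Every unit $\theta$ with $\langle v,\theta\rangle\ge\omega(b)+\eta$ has $H_{G_0}(\theta)\ge\psi(b)-\eta$. If $\delta V(b)>1$, this bound holds for all unit $\theta$.*

*(b) If $\omega(b)>\eta$, some $\theta$ has $\|\theta\|\le1$, $\langle v,\theta\rangle\ge\omega(b)-\eta$ and $H_{G_0}(\theta)\le\psi(b)+\eta$.*

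Let $G^t=e^{-t}G+\sqrt{1-e^{-2t}}\,G'$, where $G'$ is an independent copy of $G$. Write $P_tu(G)=\mathbb E[u(G^t)\mid G]$.

**Lemma A.3.** *Let $u=u_n:\mathbb R^{n\times d}\to\mathbb R$ be $1$-Lipschitz for the operator norm. Suppose $u$ is invariant under permuting rows, permuting columns, negating a column, and adding the same vector to every row. Then $\mathbb E\|P_t\nabla u(G)\|_F^2\to0$ for every $t>0$.*

Next we replace $F$ by a function with a small Lipschitz constant. By the linear programming threshold in (1), there is $R=R(\delta)\ge3$ such that $F(G)\le R-3$ w.h.p. Also $F(G_0)\ge0$, and $\|\bar g\|\le1$ w.h.p. Hence $|F(G_s)|\le R-2$ w.h.p. for $s\in[0,1]$.

Set $K=C_0(R+1)$ and $\Lambda=\{\lambda\in\Delta:\|\lambda\|_2\le K/\sqrt d\}$, and define
$$\widetilde H_Z(\theta)=\max_{\lambda\in\Lambda}\langle\lambda,Z\theta\rangle,\qquad\widetilde F(Z)=\min_{\|\theta\|=1}\widetilde H_Z(\theta).$$
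For unit $\theta$, both are $K/\sqrt d$-Lipschitz in $Z$ for the operator norm. Moreover,
$$\text{for regular }Z,\quad F(Z)\text{ and }\widetilde F(Z)\text{ agree after clipping to }[-R,R].\tag{7}$$
To see this, note that by (6) the convex sets $Z^\top\Delta$ and $Z^\top\Lambda$ have the same intersection with the closed ball of radius $R$. For a compact convex set containing $0$, the minimum of its support function over the sphere is the radius of the largest centered ball inside it. For a set not containing $0$, it is minus the distance to $0$.

By (7) and Gaussian concentration of $\widetilde F(G_s)$, we have $F(G_s)=\widetilde F(G_s)$ w.o.p. Both are bounded by $\|G\|_{\rm op}$, so their means differ by $o(1)$. Thus $|f_n|\le R-1$ for large $n$, and for fixed $s\in[0,1]$ and $\eta>0$,
$$|F(G_s)-f_n(s)|\le\eta\ \text{ w.o.p.},\qquad\mathbb E|\widetilde F(G_s)-f_n(s)|\to0.\tag{8}$$

Finally, $V(b)\to1$ as $b\to-\infty$, so some $b$ has $\delta V(b)>1$. Lemma A.2(a) then gives
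$$\liminf_nf_n(0)>0.\tag{9}$$

### A.2 Lower bound: Proofs of Theorem 1 (first inequality) and Theorem 2

**Proposition A.4.** *Fix $m$ and $\eta>0$. W.h.p. there are unit vectors $\theta_1,\dots,\theta_m$ with $|\langle\theta_j,\theta_l\rangle|\le1/m$ for $j\ne l$, and $\widetilde H_{G_0}(\theta_j)\le f_n(0)+\eta$ for all $j$.*

*Proof.* Let $U(G)=\widetilde F(\Pi G)$, and let $\theta=\theta(G)$ be a measurable choice of minimizer. Lemma A.3 applies to $\sqrt d\,U/K$.

For any $d\times d$ matrix $B$ and small $|\tau|$, homogeneity gives
$$U(G(I+\tau B))\le U(G)\big/\|(I+\tau B)^{-1}\theta\| ,$$
with equality at $\tau=0$. Differentiating there shows that, almost everywhere,
$$G^\top\nabla U(G)=U(G)\,\theta\theta^\top .$$
Evaluate this identity at $G^t=G+(G^t-G)$, condition on $G$, and use $\|\nabla U\|_F\le K/\sqrt d$. This gives
$$\mathbb E\|P_t(U\theta\theta^\top)\|_F\le\mathbb E\big[\|G\|_{\rm op}\|P_t\nabla U\|_F\big]+\frac K{\sqrt d}\,\mathbb E\|G^t-G\|_{\rm op}\le o(1)+C\sqrt t .$$
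By (8) and (9), $\limsup_n\mathbb E\|P_t(\theta\theta^\top)\|_F\le C'\sqrt t$. The left side is nonincreasing in $t$ by Jensen's inequality, so it is zero for every $t>0$.

Now let $G^{t,1},\dots,G^{t,m}$ be copies of $G^t$ that are independent given $G$, and put $\theta_j=\theta(G^{t,j})$. Since $\|P_t(\theta\theta^\top)\|_F\le1$,
$$\mathbb E\langle\theta_j,\theta_l\rangle^2=\mathbb E\|P_t(\theta\theta^\top)\|_F^2\to0\qquad(j\ne l).$$
Also, w.h.p.,
$$\widetilde H_{G_0}(\theta_j)\le U(G^{t,j})+K\|G^{t,j}-G\|_{\rm op}/\sqrt d\le f_n(0)+C\sqrt t.$$
Take $t$ small. ∎

**Proposition A.5.** *For all $\eta,A>0$ and all large $n$,*
$$\mathbb P\big(G\text{ is regular and }F(G)>f_n(0)+\eta\big)\le e^{-An}.$$

*Proof.* Assume $\eta<1$. Define
$$F_m(Z)=\min_\Theta\frac1m\sum_{j\le m}\widetilde H_Z(\theta_j),$$
where $\Theta\in\mathbb R^{d\times m}$ ranges over matrices with unit columns $\theta_j$ and $\|\Theta\|_{\rm op}\le2$. Clearly $\widetilde F\le F_m$. For $\lambda_1,\dots,\lambda_m\in\Lambda$,
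$$\Big\|\frac1m\sum_j\lambda_j\theta_j^\top\Big\|_F\le\frac{\|\Theta\|_{\rm op}}m\Big(\sum_j\|\lambda_j\|^2\Big)^{1/2}\le\frac{2K}{\sqrt{md}} .$$
So $F_m$ is $2K/\sqrt{md}$-Lipschitz for the Frobenius norm.

The vectors of Proposition A.4 form an admissible $\Theta$, and their average has norm at most $2/\sqrt m$. Since $\widetilde H_G(\theta)=\widetilde H_{G_0}(\theta)+\langle\bar g,\theta\rangle$, for large $m$ we get $F_m(G)\le f_n(0)+\eta/2$ w.h.p. Gaussian concentration about the median gives
$$\mathbb P\big(\widetilde F(G)>f_n(0)+\eta\big)\le\exp\big(-md\eta^2/(32K^2)\big).$$
Take $m$ large and apply (7). ∎

For each fixed $y$, the matrix $-y\odot X$ is standard Gaussian, and it is regular whenever $X$ is. Proposition A.5 with $A=1$ and a union bound prove the first inequality of Theorem 1.

*Proof of Theorem 2.* The upper bound follows from (1), because $\kappa_{\rm w}(X)\le\kappa_*(X,y)$ for every $y$.

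For the lower bound, let $\delta=(1-\varepsilon)\log|\kappa|/\Phi(\kappa)$ and $\kappa'=\kappa+2\delta^{-1/2}$. Then $\Phi(\kappa')/\Phi(\kappa)\to1$ as $\kappa\to-\infty$. For sufficiently negative $\kappa$, (1) and (8) give $\kappa_n(1)\ge\kappa'-o(1)$. Hence $\kappa_n(0)\ge\kappa+\delta^{-1/2}-o(1)$, and so $\kappa_{\rm w}(X)\ge\kappa$ w.h.p. ∎

### A.3 Upper bound: Proof of Theorem 1 (second inequality)

Let $J(q)=-\frac12\log(1-q^2)$. We have
$$I(q)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)},\qquad J(q)=\sum_{k\ge1}\frac{q^{2k}}{2k}.$$
The ratio of the coefficients decreases, so $I/J$ decreases strictly from $1$ to $0$ on $(0,1)$. Since $J(\sqrt{1-s^2})=\log(1/s)$, the number $s_\delta$ is well defined, and
$$\min\{J(q),\log(1/s_\delta)\}\le\delta I(q)\qquad\text{for all }q\in[-1,1].\tag{10}$$
As $\delta\to\infty$ we have $s_\delta\to0$. The expansion $I(\sqrt{1-s^2})=\log2-O(s^2\log(1/s))$ then gives $s_\delta\sim2^{-\delta}$.

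**Lemma A.6.** *Let $\mathcal B_n$ be a set such that $(G_0,\bar g/\|\bar g\|)\notin\mathcal B_n$ w.o.p., and let $\eta>0$. W.h.p. there is a labeling $y$ for which $Z=-y\odot X$ satisfies*
$$\big|\sqrt\delta\,\|\bar z\|-s_\delta\big|\le2\eta,\qquad(\Pi Z,\bar z/\|\bar z\|)\notin\mathcal B_n .$$

*Proof.* Write $s=s_\delta$; we may take $\eta$ small. Let $N(r)$ count the labelings with $\|X^\top y\|\le r\sqrt{nd}$. Then $\mathbb EN(r)=2^np(r)$, where $p(r)=\mathbb P(\chi_d^2\le r^2d)$. By scaling, $p(r')\le(r'/r)^dp(r)$ for $r'\ge r$.

Consider two labelings with overlap $\langle y,y'\rangle=qn$. Given $X^\top y$, the probability that $y'$ is counted by $N(s)$ is at most $p(s/\sqrt{1-q^2})\le e^{dJ(q)}p(s)$, by Anderson's inequality. It is also at most $1\le2p(1)\le2s^{-d}p(s)$. There are at most $4^ne^{-nI(q)}$ such pairs. By (10),
$$\mathbb EN(s)^2\le e^{o(d)}\big(\mathbb EN(s)\big)^2 .$$
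The Paley–Zygmund inequality gives $N(s)\ge\frac12\mathbb EN(s)$ with probability at least $e^{-o(d)}$. By Gaussian isoperimetry, w.h.p. $X$ lies within Frobenius distance $\eta\sqrt d$ of this event. Therefore $N(s+\eta)\ge\frac12\mathbb EN(s)$ w.h.p.

It remains to discard the unwanted labelings. We have $d^{-1}\log p(r)\to\log r+(1-r^2)/2$, which is strictly increasing on $(0,1)$. So $\mathbb EN(s-\eta)=o(\mathbb EN(s))$.

Moreover, $\|\bar g\|$ is independent of $(G_0,\bar g/\|\bar g\|)$. The expected number of labelings that are counted by $N(s+\eta)$ and fall in $\mathcal B_n$ is therefore at most $e^{-cd}(1+\eta/s)^d\,\mathbb EN(s)$. This is $o(\mathbb EN(s))$ for small $\eta$. Markov's inequality finishes the proof. ∎

Apply the lemma with
$$\mathcal B_n=\big\{(W,e):F(W+s_\delta\delta^{-1/2}\mathbf 1e^\top)<f_n(s_\delta)-\eta\big\}.$$
Its hypothesis holds by (8) and the concentration of $\|\bar g\|$ at $\delta^{-1/2}$. The resulting labeling has $F(Z)\ge f_n(s_\delta)-3\eta$. This completes the proof of Theorem 1. ∎

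### A.4 The cost of the worst labeling: Proof of Theorem 3

By passing to subsequences, we may assume that $f_n\to f$ uniformly on $[0,1]$. The limit is concave, nonincreasing and Lipschitz.

**Step 1. Leave one out.** Fix $s\in(0,1]$ and let $w_1,\dots,w_n$ be the rows of $G_s$. Write $F=F(G_s)$, with minimizer $\theta$. Let $F'$ and $\theta'$ be the same objects for the first $n-1$ rows.

Minimizers are almost surely unique. Indeed, any minimizer satisfies $F(Z+\mathbf 1a^\top)\le F(Z)+\langle a,\theta\rangle$ for all $a$, so it equals $\nabla F(Z)^\top\mathbf 1$ wherever $F$ is differentiable.

Put $T=\langle w_n,\theta'\rangle$. If $T\le F'$, then $\theta=\theta'$. Otherwise $F\le T$. In both cases,
$$\langle w_n,\theta\rangle\le\min(T,F).\tag{11}$$

Each column of $G_s$ has covariance $I-(1-s^2)\mathbf 1\mathbf 1^\top/n$. Let $\bar w'$ be the mean of the first $n-1$ rows. Given those rows,
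$$w_n\sim\mathsf N(-a_n\bar w',\tau_n^2I_d),\qquad a_n\to(1-s^2)/s^2,\quad\tau_n\to1.\tag{12}$$
In particular $T$ is bounded in $L^2$. Also $F'\ge-\|\bar w'\|$, and $\lambda_n\le K/\sqrt d$ on $\Lambda$. So w.h.p.
$$F'\le F=\widetilde F(G_s)\le\widetilde H_{G_s}(\theta')\le F'+K(T-F')_+/\sqrt d=F'+o_{\mathbb P}(1).$$
All these quantities therefore converge in probability to $f(s)$.

**Step 2. Proof of (2).** Let $f$ be differentiable at $s\in(0,1)$. For $\vartheta\in\{\theta,\theta'\}$ and each $r\in[0,1]$,
$$f(r)\le\widetilde H_{G_r}(\vartheta)+o_{\mathbb P}(1)\le f(s)+(r-s)\langle\bar g,\vartheta\rangle+o_{\mathbb P}(1).$$
Taking $r$ close to $s$ on either side gives $\langle\bar g,\vartheta\rangle\to f'(s)$ in probability.

Since $\|\bar w'-s\bar g\|\to0$, (12) shows that $T$ converges in law to $\gamma+\mu$, where $\mu=-(1-s^2)f'(s)/s\ge0$. By exchangeability, $\mathbb E\langle w_n,\theta\rangle=s\,\mathbb E\langle\bar g,\theta\rangle\to sf'(s)$. Take expectations in (11) and use Fatou's lemma:
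$$sf'(s)\le\mu-\mathbb E(\gamma+\mu-f(s))_+\le\mu-\psi(-f(0)).$$
This says that $f'(s)\le-s\,\psi(-f(0))$. Integrating proves (2).

**Step 3. Proof of (3).** Take $s=1$, so that $T\sim\mathsf N(0,1)$ is independent of $F'$. Using $\theta$ as a test vector for $G_0$,
$$f_n(0)-f_n(1)\le-\mathbb E\langle\bar g,\theta\rangle=\mathbb E\big[T-\langle g_n,\theta\rangle\big]=\mathbb E\big[T-\langle g_n,\theta\rangle;\,T>F'\big].$$
The contribution of $T$ is $\mathbb E\phi(F')\to\phi(f(1))$.

Let $S$ be the set of indices $i$ for which the analogue of $T>F'$ holds when row $i$ is left out. Then $\mathbb E|S|/n\to\Phi(-f(1))$. By exchangeability, the remaining contribution is at most $n^{-1}\mathbb E\|\sum_{i\in S}g_i\|$.

By Gaussian concentration and a union bound, with probability at least $1-ne^{-t^2/2}$, every set $S'$ of every size $k$ satisfies
$$\Big\|\sum_{i\in S'}g_i\Big\|\le\sqrt k\,\big(\sqrt d+\sqrt{2k\log(en/k)}+t\big).$$
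The function $x\mapsto\sqrt{x/\delta}+x\sqrt{2\log(e/x)}$ is concave on $[0,1]$. Jensen's inequality now gives (3).

**Step 4. Consequences.** Theorem 1 and (2) at $s=s_\delta<1$ give the strict gap.

For (4), let $h=f(1)$. By (1) and (8), $h\sim\ell$ and $\Phi(-h)\sim(\log\ell)/\delta$ as $\delta\to\infty$. The right side of (3) is then asymptotic to $2h\Phi(-h)$. Since $0\le f(0)-h\le\delta^{-1/2}$, we also have $\psi(-f(0))\sim\Phi(-h)/h$. Theorem 1 now gives (4). ∎

### A.5 Additional proofs

We use Gordon's inequality in the following form [Gor85, TOH15]. Let $S\subset\mathbb R^d$ and $T\subset\mathbb R^n$ be compact, and let $g\in\mathbb R^n$, $g'\in\mathbb R^d$ be independent standard Gaussian vectors. Put
$$Q_1=\min_{\theta\in S}\max_{\mu\in T}\langle\mu,G\theta\rangle,\qquad Q_2=\min_{\theta\in S}\max_{\mu\in T}\big\{\|\theta\|\langle g,\mu\rangle-\|\mu\|\langle g',\theta\rangle\big\}.$$
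Then $\mathbb P(Q_1\le t)\le2\mathbb P(Q_2\le t)$. If $S$ and $T$ are convex, then also $\mathbb P(Q_1\ge t)\le2\mathbb P(Q_2\ge t)$.

**Proof of Lemma A.1.** The operator norm bound is standard, and $\|G_s\|_{\rm op}\le\|G\|_{\rm op}$.

Let $D=\{\lambda:\|\lambda\|_2=1,\ \|\lambda\|_1\le a\sqrt d\}$. On $D$ we have $\langle g,\lambda\rangle\le ta\sqrt d+\|(|g|-t)_+\|_2$. This is at most $\sqrt d/4$ w.o.p., if we choose $t$ large and then $a$ small. Gordon's inequality for $G^\top$ gives $\min_D\|G^\top\lambda\|\ge\sqrt d/2$ w.o.p. Hence
$$\sqrt d\,\|\lambda\|_2\le\max\{2\|G^\top\lambda\|,\ \|\lambda\|_1/a\}\qquad\text{for all }\lambda.$$
To pass to $G_s$, use $\|(G-G_s)^\top\lambda\|\le\|\bar g\|\|\lambda\|_1$ and $\|\bar g\|\le\|G\|_{\rm op}/\sqrt n$. ∎

**Proof of Lemma A.2.** Apply Gordon's inequality with $T=\Pi\Delta$ and with $S$ the set of $\theta$ satisfying the stated norm and overlap constraints. Split $g=u+w$, where $u=\min(g,b)$ and $w=(g-b)_+$ entrywise, and let $\bar u$ be the mean of the entries of $u$. Up to any fixed error, w.o.p.,
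$$b-\bar u\approx\psi(b),\qquad\|\Pi w\|^2/d\approx\delta V(b),\qquad\|g'\|^2/d\approx1,\qquad\langle g',v\rangle/\sqrt d\approx0 .$$

In both cases of (a), these estimates give $\langle g',\theta\rangle\le\|\Pi w\|$ for all $\theta\in S$. The vector $\mu=\Pi w/\|w\|_1$ lies in $T$ and satisfies $\langle g,\mu\rangle=b-\bar u+\|\mu\|\|\Pi w\|$. So $Q_2\ge b-\bar u$.

In (b), the set $S$ is convex. Since $1-(\omega(b)-\eta)^2>\delta V(b)$, it contains a unit vector with $\langle g',\theta\rangle\ge\|\Pi w\|$. Every $\mu\in T$ satisfies $\langle g,\mu\rangle\le b-\bar u+\|\mu\|\|\Pi w\|$. So $Q_2\le b-\bar u$. ∎

**Proof of Lemma A.3.** The Lipschitz condition says that $\nabla u$ has nuclear norm at most one. For $\alpha\in\mathbb N^{n\times d}$, let ${\rm He}_\alpha=\prod_{i,j}{\rm He}_{\alpha_{ij}}(G_{ij})$ be the monic Hermite polynomial, and put $c(\alpha)=\mathbb E[u\,{\rm He}_\alpha]$. Integration by parts gives $c(\beta+e_{ij})=\mathbb E[\partial_{ij}u\,{\rm He}_\beta]$. Therefore
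$$\mathbb E\|P_t\nabla u\|_F^2=\sum_{\alpha\ne0}e^{-2t(|\alpha|-1)}\frac{|\alpha|\,c(\alpha)^2}{\alpha!},\tag{13}$$
and the sum is at most one at $t=0$.

View $\alpha$ as a bipartite multigraph on the rows and columns that it uses. By permutation invariance, $c(\alpha)$ depends only on the shape of this graph. A fixed shape with $\nu$ vertices occurs $\Theta(d^\nu)$ times, so $c(\alpha)=O(d^{-\nu/2})$.

Terms with $|\alpha|>D$ contribute at most $e^{-2tD}$ to (13). It therefore suffices to prove that $c(\alpha)=o(d^{-\nu/2})$ for each fixed shape. There are three cases.

*Case 1: some column has odd degree.* Negating this column shows that $c(\alpha)=0$.

*Case 2: all columns have even degree, and some row $i$ has degree one.* Write $\alpha=\beta+e_{ij}$. Invariance under adding a vector to all rows gives $\sum_{i'}\partial_{i'j}u=0$, and hence $\sum_{i'}c(\beta+e_{i'j})=0$. The terms with $i'$ outside the rows of $\beta$ all equal $c(\alpha)$. The other $O(1)$ terms have $\nu-1$ vertices. Hence $c(\alpha)=O(d^{-(\nu-1)/2}/n)=o(d^{-\nu/2})$.

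*Case 3: all degrees are at least two.* Then $\alpha$ contains a cycle, possibly a double edge. Remove one edge $(a,b)$ of this cycle to obtain $\beta$. In $\beta$, the vertices $a$ and $b$ are still connected, and no vertex is isolated.

Let $\iota$ range over the injective placements of the vertices of $\beta$ among the rows and columns. Define the matrix
$$M_{ij}=\sum_{\iota:\ \iota(a)=i,\ \iota(b)=j}{\rm He}_{\iota(\beta)} .$$
Then
$$\Theta(d^\nu)\,|c(\alpha)|=|\mathbb E\langle\nabla u,M\rangle|\le\mathbb E\|M\|_{\rm op}\le\big(\mathbb E\,{\rm tr}\big[(MM^\top)^2\big]\big)^{1/4}.$$
The trace is a sum over quadruples of placements satisfying
$$\iota_1(b)=\iota_2(b),\quad\iota_2(a)=\iota_3(a),\quad\iota_3(b)=\iota_4(b),\quad\iota_4(a)=\iota_1(a).$$
Each term has bounded expectation. The expectation vanishes unless every matrix entry used by one placement is also used by another. In a nonzero term, every vertex is therefore used at least twice, and there are at most $2\nu$ distinct vertices.

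Suppose there are exactly $2\nu$. Then each vertex belongs to exactly one pair of placements. The two ends of an edge belong to the same pair, because the edge is used twice. But $\iota_1(a)$ belongs to the pair $\{1,4\}$ and $\iota_1(b)$ to the pair $\{1,2\}$, and these two vertices are connected. This is a contradiction.

Thus $\mathbb E\,{\rm tr}[(MM^\top)^2]=O(d^{2\nu-1})$, and $c(\alpha)=O(d^{-\nu/2-1/4})$. ∎

## B Linear programming algorithm under arbitrary labels: Proof of Theorem 4

Put $h=|\kappa|$ and $b_0=-\tilde\kappa$, so that $\psi(b_0)=h$. With $Z=-y\odot X$, the linear constraints in (5) read $Z\theta\le h\mathbf 1$. We write $\pi(Z)$ for the failure probability. The next lemma is proved in Section B.3.

**Lemma B.0.** *There is $\rho_0>0$, depending on $b_0$, such that for all $b\in\mathbb R$,*
$$\psi(-b)\big(\psi(b)-\psi(b_0)\big)\le\rho_0\big(\Phi(-b_0)-\Phi(-b)\big).$$

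### B.1 Lower bound: Proof of Theorem 4(a)

Part (a) follows from Lemma A.1, a union bound over $y$, and the next proposition.

**Proposition B.1.** *Let $\delta\Phi(-b_0)<1$. For all $\eta,A>0$ and all large $n$,*
$$\mathbb P\big(G\text{ is regular and }\pi(G)\ge\eta\big)\le e^{-An}.$$

*Proof.* Suppose this fails along a subsequence. Let $Z$ have the law of $G$ conditioned on the event in question. Its rows are exchangeable and almost surely in general position. Its relative entropy with respect to $G$ is at most $An$.

Fix $L>1$ and $\varepsilon\in(0,1/2)$, and put $k=\lceil(1-\varepsilon)n\rceil$. Below, the constants $c,C$ may depend on $L$, but not on $\varepsilon$ or $n$.

**Step 1. One row is nearly Gaussian.** Let $a_j$ be the expected relative entropy of the law of $z_j$ given $z_1,\dots,z_{j-1}$, with respect to $\mathsf N(0,I_d)$. By the chain rule, $\sum_ja_j\le An$. By exchangeability and convexity, $a_j$ is nondecreasing in $j$. Hence $a_k\le A/\varepsilon$.

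For probability measures $P,Q$ and any event $E$,
$$Q(E)\le\frac{{\rm KL}(Q\|P)+\log2}{\log(1/P(E))}.\tag{14}$$
So, to prove that a function of $z_1,\dots,z_k$ and independent randomness tends to zero in probability, we may replace $z_k$ by an independent standard Gaussian vector.

**Step 2. A priori bounds.** Draw $v\sim\mathsf N(0,L^2I_d/d)$ independently of $Z$; its direction is uniform. Write $\mathbb E_v$ for expectation over $v$ only. Let $\xi_j=\xi_j(v)$ be the Euclidean projection of $v$ onto
$$\mathcal P_j=\{\theta:\langle z_i,\theta\rangle\le h\text{ for all }i\le j\}.$$
Each $\xi_j$ is $1$-Lipschitz in $v$. Abbreviate $\xi=\xi_k$, $\xi'=\xi_{k-1}$ and $z=z_k$.

The KKT conditions for $\xi$ are
$$v-\xi=\frac1d\sum_{i\le k}\lambda_iz_i,\qquad\lambda_i\ge0,\qquad\lambda_i\big(h-\langle z_i,\xi\rangle\big)=0.\tag{15}$$
The multipliers are unique, by general position. They satisfy $h\|\lambda\|_1/d=\langle v-\xi,\xi\rangle$. Since $\|\xi\|\le\|v\|$ and $\|v-\xi\|\le\|v\|$, regularity gives
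$$\|\lambda\|_2\le C\sqrt d\,(1+\|v\|^2),\qquad\text{and so}\qquad\mathbb E\lambda_k^2\le C\tag{16}$$
by exchangeability. The same bounds hold for the multipliers $\lambda^{(l)}$ of $\xi_l$, for $k\le l\le n$.

For $j<l$, the KKT conditions show that $\xi_l(v)=\xi_j\big(v-d^{-1}\sum_{j<i\le l}\lambda_i^{(l)}z_i\big)$. Using $\|Z\|_{\rm op}\le C_0\sqrt d$, we get
$$\mathbb E\|\xi_n-\xi\|^2\le C\varepsilon,\qquad\mathbb E\|\xi-\xi'\|^2\le C/d.\tag{17}$$

Let $J$ be the Jacobian of $\xi$. For almost every $v$, it is the orthogonal projection onto $\{z_i:\lambda_i>0\}^\perp$. Define
$$\sigma^2=\mathbb E_v\|\xi-\mathbb E_v\xi\|^2,\qquad\chi=\frac1d\,\mathbb E_v{\rm tr}\,J=\frac1{L^2}\,\mathbb E_v\langle v,\xi\rangle ,$$
where the last equality is Stein's identity. Both are symmetric functions of $z_1,\dots,z_k$. Define $J',\sigma',\chi'$ from $\xi'$ in the same way. By (17), $\sigma-\sigma'$ and $\chi-\chi'$ tend to zero in probability.

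We claim that
$$c\le\chi\le\sigma/L\le1,\qquad\mathbb E(\sigma-1)_+\le C\sqrt\varepsilon+o(1).\tag{18}$$
The bounds $\chi\le\sigma/L\le1$ follow from Cauchy–Schwarz and $\|\xi\|\le\|v\|$.

For the lower bound on $\chi$, take the inner product of (15) with $v$, and use $h\|\lambda\|_1/d\le\langle v,\xi\rangle$. For any $t>0$,
$$\|v\|^2\le(1+t/h)\langle v,\xi\rangle+d^{-1}\|\lambda\|_2\,\|(Zv-t\mathbf 1)_+\|_2 .$$
Given $Z$, the entries of $Zv$ are centered Gaussians with variance at most $C_0^2L^2$. By (16), the last term has $\mathbb E_v$-mean at most $L^2/2$ when $t$ is a large constant. This gives $\chi\ge c$.

For the last bound in (18), suppose the algorithm fails at $v$. Its output $\theta$ has norm below one, so it maximizes $\langle v,\cdot\rangle$ over all of $\mathcal P_n$. Since $\xi_n$ maximizes $\langle v,\cdot\rangle-\|\cdot\|^2/2$ over $\mathcal P_n$, we get $\|\xi_n\|\le\|\theta\|<1$.

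This happens with probability at least $\eta$ over $v$, and ${\rm Var}_v\|\xi_n\|\le L^2/d$ by the Poincaré inequality. Hence $\mathbb E_v\|\xi_n\|^2\le1+o(1)$, uniformly in $Z$. Now (17) completes the proof of (18).

**Step 3. The cavity field.** Put $U=\langle z,\xi'\rangle$ and $u=\langle z,\xi\rangle$. Then $u=\min(U,h)$, and $\lambda_k>0$ exactly when $U>h$. Define the offset
$$b=(h-\mathbb E_vU)/\sigma .$$

Let $w=\xi'-\mathbb E_v\xi'$, and let $\tilde w$ be a copy of $w$ obtained from an independent $v$. The Poincaré inequality gives ${\rm Cov}_v(w)\preceq L^2I/d$ and ${\rm Var}_v\|w\|\le L^2/d$. So $\|w\|^2-\sigma'^2$ and $\langle w,\tilde w\rangle$ tend to zero in probability.

If $z$ is an independent standard Gaussian vector, then for each $t$,
$$\mathbb E_z\big|\mathbb E_ve^{\mathrm it\langle z,w\rangle}-e^{-t^2\sigma'^2/2}\big|^2=\mathbb E_ve^{-t^2\|w-\tilde w\|^2/2}-2e^{-t^2\sigma'^2/2}\,\mathbb E_ve^{-t^2\|w\|^2/2}+e^{-t^2\sigma'^2}\to0 .$$
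By Step 1 and (18), for the actual row $z$ the conditional law of $(U-\mathbb E_vU)/\sigma$ given $Z$ converges weakly, in probability, to $\mathsf N(0,1)$. Its variance is bounded, since $\|z\|\le C_0\sqrt d$. So the convergence also holds in the Kolmogorov and $1$-Wasserstein distances. Consequently, up to errors $o_{\mathbb P}(1)$,
$$\mathbb P_v(\lambda_k>0)\approx\Phi(-b),\qquad\mathbb E_v(h-u)\approx\sigma\psi(b),\qquad\mathbb E_v(U-h)_+\approx\sigma\psi(-b).\tag{19}$$

**Step 4. The multiplier.** Since $\xi(v)=\xi'(v-\lambda_kz/d)$, we have almost surely
$$(U-h)_+=U-u=\int_0^{\lambda_k}D_t\,\mathrm dt,\qquad D_t=\frac1d\big\langle z,J'(v-tz/d)\,z\big\rangle\in[0,C_0^2].\tag{20}$$
We show that $D_t-\chi\to0$ in probability for each fixed $t$.

For a standard Gaussian vector $g$ and a Lipschitz map $\zeta$, the second-order Stein formula [BZ21] gives
$$\mathbb E\big(\langle g,\zeta(g)\rangle-{\rm div}\,\zeta(g)\big)^2\le\mathbb E\|\zeta(g)\|^2+\mathbb E\|\nabla\zeta(g)\|_F^2 .$$
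Applied to $\xi'$, it yields $\mathbb E_v(\langle v,\xi'\rangle/L^2-{\rm tr}\,J'/d)^2\le2/d$. The Poincaré inequality gives ${\rm Var}_v(\langle v,\xi'\rangle/L^2)\le4/d$. So ${\rm tr}\,J'/d-\chi'\to0$ in probability.

If $z$ is an independent standard Gaussian vector, it follows that $D_0-\chi'\to0$, because $J'$ is a projection. In that case the law of $(v-tz/d,z)$ has relative entropy $t^2/(2L^2)$ with respect to the law of $(v,z)$. So (14) gives $D_t-\chi'\to0$. Step 1 transfers this to the actual row.

By bounded convergence and the tightness of $\lambda_k$, (20) gives $\chi\lambda_k-(U-h)_+\to0$ in probability. Both terms are at most $C\lambda_k$, so by (16) the convergence holds in $L^1$. With (19), this yields
$$\frac\chi\sigma\,\mathbb E_v\lambda_k=\psi(-b)+o_{\mathbb P}(1).\tag{21}$$

**Step 5. Two constraints on the offset.** The number of positive multipliers is $d-{\rm tr}\,J$. By exchangeability, (18) and (19),
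$$\mathbb E\,\Phi(-b)=\frac dk(1-\mathbb E\chi)+o(1)\ge\frac{1-1/L}\delta-C\sqrt\varepsilon-o(1).\tag{22}$$

Next, average (15) over $v$ and take the inner product with $\mathbb E_v\xi$:
$$\sum_{i\le k}(\mathbb E_v\lambda_i)\,\langle z_i,\mathbb E_v\xi\rangle=-d\,\|\mathbb E_v\xi\|^2\le0 .$$
Multiply by $\chi/\sigma$ and use exchangeability to obtain
$$\mathbb E\Big[\frac\chi\sigma\,(\mathbb E_v\lambda_k)\,\big(\mathbb E_v(h-u)-h\big)\Big]\ge0 .\tag{23}$$

We check that (19) and (21) can be substituted into (23). Both factors are tight, by (16) and $\mathbb Eu^2\le k^{-1}\mathbb E\|Z\xi\|^2\le C$. Since $\lambda_k(h-u)=0$,
$$0\le(\mathbb E_v\lambda_k)\,\mathbb E_v(h-u)={\rm Cov}_v(\lambda_k,u)\le C(\mathbb E_v\lambda_k^2)^{1/2}.$$
So the integrand of (23) is bounded in $L^2$. Its approximation is also bounded in $L^2$, because $\psi(b)\psi(-b)$ is bounded and $\psi(-b)\le1+\mathbb E_v(U-h)_+/\sigma$. Therefore
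$$\mathbb E\big[\psi(-b)\big(\sigma\psi(b)-h\big)\big]\ge-o(1).$$

By (18), we may replace $\sigma$ by $1$ at a cost of $C\sqrt\varepsilon+o(1)$. Since $h=\psi(b_0)$, Lemma B.0 gives
$$\mathbb E\,\Phi(-b)\le\Phi(-b_0)+C\sqrt\varepsilon+o(1).$$
Compare this with (22). Let $n\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. We obtain $\delta\Phi(-b_0)\ge1$, a contradiction. ∎

### B.2 Upper bound: Proof of Theorem 4(b)

Put $\beta=2s_\delta/\sqrt\delta$. Define $b_1$ and $b_*$ by $\psi(b_1)=h+2\beta$ and $\Phi(-b_*)=1/\delta$. Let
$$W(b)=\frac{1-\delta V(b)}{\psi(b)^2}.$$
Direct computation gives $V'(b)=-2\psi(-b)\Phi(b)$ and $V(b)+\psi(b)\psi(-b)=\Phi(-b)$. Hence $W(b_*)>0$ and
$$W'(b)=\frac{2\Phi(b)}{\psi(b)^3}\big(\delta\Phi(-b)-1\big).$$

**Step 1. A scalar comparison.** We claim that, under the hypotheses of (b),
$$b_1<b_*,\qquad(h+2\beta)^2\,W(b_1)<(h-2\beta)^2\,W(b_*).\tag{24}$$
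When $\kappa$ is sufficiently negative, $\delta$ is large and $1\le b_0<b_*\le\sqrt{2\log\delta}$. On $[b_0,b_*]$ the derivative of $1/\Phi(-b)$ is at most $2b_*\delta$. So $b_*-b_0\ge\varepsilon/(2b_*\delta)$. Also $b_1-b_0\le4\beta=O(2^{-\delta})$. Hence $b_*-b_1\ge\varepsilon/(4b_*\delta)$.

On $[b_1,b_*]$ we have $\psi(b)\le2b_*$ and $\delta\Phi(-b)-1\ge\delta\phi(b_*)(b_*-b)\ge b_*-b$. Therefore
$$W(b_*)-W(b_1)\ge\frac{(b_*-b_1)^2}{16\,b_*^3}\ge\delta^{-3}$$
for large $\delta$. Since $W(b_*)\le1\le h$ and $\beta=O(2^{-\delta})$, this proves (24).

**Step 2. Failure on balanced labels.** Put $r=(h-2\beta)/\psi(b_*)<1$. By (24), $r\,\omega(b_*)>\omega(b_1)$. Choose $\eta\in(0,\beta)$ such that $r(\omega(b_*)-\eta)>\omega(b_1)+\eta$.

Suppose that $\|\bar z\|\le\beta$, and that $(\Pi Z,v)$ satisfies the conclusions of Lemma A.2(a) at $b_1$ and Lemma A.2(b) at $b_*$. Let $\theta$ be the vector supplied by the latter. Then
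$$H_Z(r\theta)\le r(\psi(b_*)+\eta)+\beta\le h .$$
So $r\theta$ is feasible for (5), and its objective value exceeds $\omega(b_1)+\eta$. Every unit vector with such an objective value has $H_Z\ge\psi(b_1)-\eta-\beta>h$, and is infeasible. The algorithm therefore fails.

By Fubini's theorem and Markov's inequality, w.o.p. $G_0$ satisfies these two conclusions for all but an exponentially small fraction of directions $v$. Lemma A.6 gives, w.h.p., a labeling for which $\Pi Z$ has this property and $\|\bar z\|\le\beta$. This proves (b).

**Step 3. Asymptotics.** Definition 2 gives $\tilde\kappa-\kappa=\psi(\tilde\kappa)$, which is asymptotic to $\Phi(\kappa)/|\kappa|$ as $\kappa\to-\infty$. By the mean value theorem, for some $t\in(\kappa,\tilde\kappa)$,
$$\frac1{\Phi(\kappa)}-\frac1{\Phi(\tilde\kappa)}=\psi(\tilde\kappa)\,\frac{\phi(t)}{\Phi(t)^2}\longrightarrow1 .$$
Together with (a) and (b), this proves the last assertion of Theorem 4. ∎

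### B.3 Additional proofs

**Proof of Lemma B.0.** Let $\rho(b)=\psi(-b)\Phi(b)/\phi(b)$. We first show that $\rho$ is nonincreasing. Since $\rho(b)+\rho(-b)=1$, it suffices to consider $b\ge0$.

Put $M_j=\int_0^\infty x^je^{-bx-x^2/2}\,\mathrm dx$. Then $\rho=\Phi M_1$ and $\rho'=\phi M_1-\Phi M_2$. Integration by parts gives $2M_1=bM_2+M_3$. The ratio $M_3/M_2$ decreases in $b$, by Cauchy–Schwarz, and equals $\sqrt{8/\pi}<1.6$ at $b=0$. Using $b\phi(b)\le0.25$ and $\phi(b)\le0.4$, we obtain
$$\phi M_1\le\tfrac12(b+1.6)\,\phi(b)\,M_2\le\tfrac12M_2\le\Phi M_2 .$$
So $\rho'\le0$.

Both $\psi(-t)$ and $\rho(t)$ are nonincreasing in $t$. For $b$ on either side of $b_0$, with oriented integrals,
$$\psi(-b)\big(\psi(b)-\psi(b_0)\big)=\int_{b_0}^b\psi(-b)\Phi(t)\,\mathrm dt\le\int_{b_0}^b\rho(t)\phi(t)\,\mathrm dt\le\rho(b_0)\big(\Phi(b)-\Phi(b_0)\big).$$
This is the claim, with $\rho_0=\rho(b_0)$. ∎
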